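\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Sharp Lipschitz constants for backward stochastic Volterra integral equations of order one half}
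\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual well-posedness theorems for backward stochastic Volterra integral equations require the Lipschitz coefficient of the generator with respect to $Z(t,s)$ to be square integrable in $s$. We go beyond this condition when the free term is a square integrable terminal value, independent of $t$, and the generator is $K(s-t)f(s,y,z)$ with $f$ random and Lipschitz. For $K(u)=u^{-1/2}$, solvability depends on the size of the Lipschitz constant $b$ of $f$ in $z$. All equations with $f=B(s)z+f_0(s,y)$ have a unique square integrable adapted solution if and only if $b<1$. In an infinite dimensional Hilbert space, the same is true of all equations with $f$ independent of $y$ if and only if $b<1/\sqrt{\log4}$. For general $f$, the latter bound is sufficient in dimension one, while in dimension at least three uniqueness can fail for every $b>0$.
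\end{abstract}

\section{Introduction}

Fix $T>0$ and two nonzero real separable Hilbert spaces $H$ and $V$, and write $\HS$ for the Hilbert--Schmidt operators from $V$ to $H$. Let $W$ be a cylindrical Brownian motion on $V$, and let $\bF=\{\cF_t\}$ be its augmented natural filtration. This paper concerns the backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{main}
Y(t)=\xi+\int_t^TK(s-t)f(s,Y(s),Z(t,s))\,ds-\int_t^TZ(t,s)\,dW(s),\qquad t\in[0,T].
\end{equation}
Here $\xi$ is square integrable, and $f$ is a random Lipschitz map whose Lipschitz constant in the last variable is at most $b$. Our main case is $K(u)=u^{-1/2}$, for which the drift is a multiple of a fractional integral of order one half.

For $K\equiv1$, equation \eqref{main} reduces to the backward stochastic differential equation (BSDE) of Pardoux--Peng \cite{PP}. The Volterra theory began with Lin \cite{Lin}, and Yong \cite{Y06,Y08} introduced the general form
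\[
Y(t)=\psi(t)+\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\,ds-\int_t^TZ(t,s)\,dW(s).
\]
In \cite{Y08}, and in Anh--Grecksch--Yong \cite{AGY} for Hilbert spaces, the Lipschitz coefficients of $g$ may be singular but must be integrable to a power larger than two. Hamaguchi \cite{Ham} treated coefficients of convolution type on an infinite horizon. Wang--Zheng \cite{WZ} gave a separate condition for each of the three coefficients. For the coefficient $L_{z_1}$ of $Z(t,s)$, their condition is
\begin{equation}\label{sq}
\sup_{t\in(0,T)}\int_t^TL_{z_1}(t,s)^2\,ds<\infty .
\end{equation}
It is kept in the mean-field extension by Asadzade--Mahmudov \cite{AM}. For \eqref{main} it means $K\in L^2(0,T)$, that is, $\alpha>\frac12$ if $K(u)=u^{\alpha-1}$. The kernel in \cite[Remark 3.1]{WZ} comes within a logarithm of $u^{-1/2}$.

As explained in \cite[Remark 3.7]{WZ}, condition \eqref{sq} is inherited from BSDE theory: one solves a BSDE for each fixed $t$. Square integrability of $K$ is indeed needed if every free term $\psi(\cdot)$ is allowed (Remark \ref{free}). In \eqref{main}, however, all these BSDEs share the same data, and only almost all of them have to be solved. This leads to the following question, which we have not seen raised.

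\medskip
\emph{When the free term is a terminal value, does $K$ still have to be square integrable?}
\medskip

The next example suggests why the answer might be negative.

\begin{example}\label{DMex}
Let $H=V=\R$, $K(u)=u^{-1/2}$ and $f=bz$. Formally, $Y(t)$ is the conditional expectation of $\xi$ under the law of $W+2b\sqrt{(\cdot-t)_+}$. For each fixed $t<T$ this law is singular with respect to Wiener measure, so the formula has no meaning for a general $\xi$. Davis--Monroe \cite{DM} proved, however, that if $t$ is uniformly distributed and independent of $W$, then the law is absolutely continuous for $b<1$, and singular for $b>\sqrt2$. See Yaskov \cite{Yas} for the complete answer. The density is the mass of a Gaussian multiplicative chaos (Kahane \cite{Kah}, Shamov \cite{Sha}), and $b<1$ is the range in which it is square integrable.
\end{example}

A change of measure gives no bound on $Z$, and none is available for general systems. We work instead with a deterministic Volterra equation in the distance $u=s-t$ to the diagonal. Put
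\[
b_*=\frac1{\sqrt{\log4}}=0.849\ldots
\]
For $K(u)=u^{-1/2}$, and for square integrable adapted solutions in the usual sense, our results are as follows.

\begin{itemize}
\item \emph{Affine generators.} All equations with $f=B(s)z+f_0(s,y)$ are uniquely solvable if and only if $b<1$. We also find the critical constant for every nonnegative, nonincreasing, integrable kernel (Theorem \ref{affine}).

\item \emph{Nonlinear generators independent of $y$.} All such equations are uniquely solvable if $b<b_*$. If $\dim H=\infty$, there is one with $b=b_*$ that has no solution (Theorem \ref{nonlinear}). This is the main result. In infinite dimensions, the nonlinear threshold is thus strictly below the one suggested by multiplicative chaos.

\item \emph{General generators.} If $H=\R$, unique solvability still holds for $b<b_*$ (Theorem \ref{scalar}). If $\dim H\ge3$, uniqueness can fail however small the Lipschitz constants are (Theorem \ref{nonunique}).
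\end{itemize}

Section 2 derives the equation in $u$. Sections 3, 4 and 5 treat the three classes of generators in turn, and Section 6 records what is left open.

\section{Preliminaries}

The norms of $H$ and $\HS$ are both written $|\cdot|$. We set $\E_t=\E[\,\cdot\,|\cF_t]$, $\|\xi\|_2^2=\E|\xi|^2$ and $\Delta^*=\{(t,s):0\le t<s\le T\}$. Let
\[
\bH=L^2_\bF(0,T;H),\qquad \bG=L^2_\bF(0,T;\HS)
\]
be the spaces of square integrable progressively measurable processes. Both norms are written $\|\cdot\|$, and $\|F\|_{R,S}=\|F\one_{(R,S)}\|$. We fix a unit vector $\bv\in V$ and the real Brownian motion $w=\langle W,\bv\rangle$. The metric projection onto the closed ball with centre $0$ and radius $\sigma$ is denoted by $\Pi_\sigma$. Processes that depend on parameters are taken in jointly measurable versions. Constants $C$ may change from line to line.

We use the following assumptions.

\medskip\noindent
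{\bf (H2.1)} The kernel $K:(0,\infty)\to[0,\infty)$ is nonincreasing and integrable on $(0,T)$.

\medskip\noindent
{\bf (H2.2)} $\xi\in L^2_{\cF_T}(\Omega;H)$, the process $f(\cdot,y,z)$ is progressively measurable for each $(y,z)\in H\times\HS$, $f(\cdot,0,0)\in\bH$, and for constants $a,b>0$,
\[
|f(s,y,z)-f(s,y',z')|\le a|y-y'|+b|z-z'|.
\]

\begin{definition}
An \emph{adapted solution} of \eqref{main} is a pair $(Y,Z)$ such that $Y\in\bH$, each $Z(t,\cdot)$ is progressively measurable, $\E\iint_{\Delta^*}|Z|^2<\infty$, and, for almost every $t$, almost surely the $ds$-integral converges absolutely and \eqref{main} holds.
\end{definition}

Extending $Z$ to $s<t$ by the martingale representation of $Y(t)$ turns this into an adapted M-solution in the sense of \cite{Y08,WZ}.

Both assumptions are in force in this section. Suppose first that $f$ does not depend on $y$, and define the $b$-Lipschitz map $N:\bG\to\bH$ by $(Nz)(s)=f(s,z(s))$. For each $t<T$, negative values included, consider the BSDE
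\begin{equation}\label{bsde}
\lambda(t,r)=\xi+\int_r^TK(s-t)f(s,\mu(t,s))\,ds-\int_r^T\mu(t,s)\,dW(s),\qquad r\in[0,T],\ r>t.
\end{equation}
On any $[r_0,T]\subset[0,T]$ with $r_0>t$ its Lipschitz coefficient is bounded, so it has a unique square integrable solution there \cite{PP,HP}. The difficulty is the limit $r\downarrow t$. We measure it by the processes
\[
\mu_u(r)=\mu(r-u,r),\qquad r\in[0,T],
\]
which are defined for almost every $u>0$.

\begin{lemma}\label{reduce}
Let $f$ be independent of $y$.

{\rm(i)} Any adapted solution satisfies $Z=\mu$ a.e.\ on $\Delta^*\times\Omega$, and $Y(t)=\lim_{r\downarrow t}\lambda(t,r)$ a.s.\ for almost every $t$. In particular there is at most one.

{\rm(ii)} If $\int_0^T(\|\mu_u\|^2+K(u)\|\mu_u\|)\,du<\infty$, then an adapted solution exists, and
\begin{equation}\label{Ybound}
\E\iint_{\Delta^*}|Z|^2\le\int_0^T\|\mu_u\|^2du,\qquad
\|Y\|\le\sqrt T\,\|\xi\|_2+\int_0^TK(u)\|N\mu_u\|\,du .
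\end{equation}
\end{lemma}

\begin{proof}
(i) For almost every $t$, the continuous adapted process
\[
r\mapsto Y(t)-\int_t^rK(s-t)f(s,Z(t,s))\,ds+\int_t^rZ(t,s)\,dW(s)
\]
solves \eqref{bsde} together with $Z(t,\cdot)$. The right side of \eqref{bsde} shows that it is square integrable on each $[r_0,T]$ with $r_0>t$. Now use uniqueness for BSDEs.

(ii) Put $Z=\mu$. The first bound is a change of variables. By Minkowski's inequality, the norm of $\int_t^TK(s-t)|f(s,\mu(t,s))|\,ds$ in $L^2((0,T)\times\Omega)$ is at most $\int_0^TK(u)\|N\mu_u\|\,du<\infty$. For almost every $t$ we may therefore let $r\downarrow t$ in \eqref{bsde}. The limit $Y(t)$ is $\cF_t$-measurable because $\bF$ is right continuous. Thus \eqref{main} holds, and applying $\E_t$ to it gives the second bound.
\end{proof}

We next find a closed equation for $u\mapsto\mu_u$. For $F\in\bH$ write
\[
\xi=\E\xi+\int_0^T\zeta(r)\,dW(r),\qquad F(s)=\E F(s)+\int_0^s\widehat F(s,r)\,dW(r).
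\]
By the stochastic Fubini theorem, the BSDE with terminal value $\xi$ and driver $K(s-t)F(s)$ has the martingale integrand
\begin{equation}\label{integrand}
\zeta(r)+\int_r^TK(s-t)\widehat F(s,r)\,ds,\qquad r>t.
\end{equation}
For $v>0$, let $(\cD_vF)(r)=\widehat F(r+v,r)$ if $r+v<T$, and $(\cD_vF)(r)=0$ otherwise. This is defined for almost every $v$, and It\^o's isometry gives
\begin{equation}\label{D}
\int_0^\infty\|\cD_vF\|^2dv\le\|F\|^2 .
\end{equation}
Hence, for $\phi\in L^2_{\rm loc}((0,\infty);\bH)$, the function $(x,v)\mapsto\cD_v\phi(x)$ is defined almost everywhere. Put
\[
(\cS\phi)(u)=\int_0^TK(u+v)\,\cD_v\phi(u+v)\,dv .
\]
For any positive continuous weight $\varpi$ on $(0,\infty)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\cS\phi(u)\|^2\le\int_u^{u+T}\frac{K(x)^2}{\varpi(x)}\,dx\cdot\int_0^T\varpi(u+v)\|\cD_v\phi(u+v)\|^2dv .
\end{equation}
By \eqref{D}, the integral of the last factor over $u\in(u_1,u_2)$ is at most $\int_{u_1}^{u_2+T}\varpi\|\phi\|^2dx$. In particular $\cS$ maps $L^2_{\rm loc}((0,\infty);\bH)$ continuously into $L^2_{\rm loc}((0,\infty);\bG)$.

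\begin{lemma}\label{abstract}
Let $f$ be independent of $y$. If $z\in L^2_{\rm loc}((0,\infty);\bG)$ satisfies
\begin{equation}\label{zeq}
z=\zeta+\cS(N\circ z),
\end{equation}
then $z(u)=\mu_u$ for almost every $u$.
\end{lemma}

\begin{proof}
Put $Z(t,r)=z(r-t)(r)$. For almost every $t$, the processes $Z(t,\cdot)$ and $F=f(\cdot,Z(t,\cdot))$ are square integrable on every $[r_0,T]\subset[0,T]$ with $r_0>t$. With $u=r-t$ and $v=s-r$, equation \eqref{zeq} says that $Z(t,r)$ equals \eqref{integrand}. So $Z(t,\cdot)$ is the integrand of a solution of \eqref{bsde}.
\end{proof}

Finally, let $f$ depend on $y$. Suppose that for every $y\in\bH$ the equation with the frozen generator $f(s,y(s),z)$ has an adapted solution, and call its first component $\Theta y$.

\begin{lemma}\label{glue}
Suppose that $[0,T]$ has a finite partition such that, for each of its intervals $(R,S)$,
\[
\|\Theta y-\Theta y'\|_{R,S}\le\tfrac12\|y-y'\|_{R,S}\qquad\text{whenever }y=y'\text{ on }(S,T).
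\]
Then \eqref{main} has a unique adapted solution.
\end{lemma}

\begin{proof}
By Lemma \ref{reduce}(i), solutions correspond one-to-one to fixed points of $\Theta$, and $\Theta y$ on $(R,T)$ depends only on $y$ on $(R,T)$. Apply the contraction principle on the intervals successively, starting from $T$.
\end{proof}

\section{BSVIEs with generators affine in $Z$}

In this section the kernel is general and the generator has the following form.

\medskip\noindent
{\bf (H3.1)} $f(s,y,z)=B(s)z+f_0(s,y)$, where $B(s):\HS\to H$ is a random linear operator of norm at most $b$.

\medskip\noindent
The strength of the singularity is measured by
\[
\ell(u)=\int_u^{u+T}K(x)^2dx,\qquad \Lambda=\limsup_{u\downarrow0}\frac{\ell(u)}{\log(1/u)}\in[0,\infty].
\]
The next theorem says that the critical value of $b$ is $\Lambda^{-1/2}$.

\begin{theorem}\label{affine}
Let {\rm(H2.1)} hold and let $b>0$.

{\rm(i)} If $b^2\Lambda<1$, then \eqref{main} has a unique adapted solution for all $(\xi,f)$ satisfying {\rm(H2.2)} and {\rm(H3.1)}.

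{\rm(ii)} If \eqref{main} with $f(s,y,z)=bz\bv$ has an adapted solution for every $\xi\in L^2_{\cF_T}(\Omega;H)$, then $\int_0^Te^{b^2\ell(u)}du<\infty$. In particular $b^2\Lambda\le1$.
\end{theorem}

\begin{proof}
Step 1: We solve the frozen equation. Let $f=B(s)z+F(s)$ with $F\in\bH$, and regard $\Phi=B\zeta+F$ as a constant function of $u$. Put $z_1=\cS\Phi$ and $z_{n+1}=\cS(Bz_n)$. By induction,
\[
z_n(u)=\int_{(0,\infty)^n}\prod_{j=1}^nK(u+v_1+\dots+v_j)\,\Phi_n(v)\,dv,\qquad
\Phi_n(v)=\cD_{v_1}B\cD_{v_2}\cdots B\cD_{v_n}\Phi .
\]
Each $\cD_v$ moves the time support of a process to the left by $v$, so $\Phi_n(v)=0$ if $v_1+\dots+v_n\ge T$. Repeated use of \eqref{D} gives $\int\|\Phi_n(v)\|^2dv\le b^{2n-2}\|\Phi\|^2$. By the Cauchy--Schwarz inequality, first in $v$ and then in $n$, we have for any $\beta>b^2$
\[
\|z_n(u)\|^2\le\frac{b^{2n-2}\ell(u)^n}{n!}\|\Phi\|^2,\qquad
\sum_{n\ge1}\|z_n(u)\|\le\frac{e^{\beta\ell(u)/2}}{\sqrt{\beta-b^2}}\|\Phi\| .
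\]
The series $\zeta+\sum_nz_n$ converges locally uniformly and solves \eqref{zeq}. Choose $\beta>b^2$ and $\kappa$ with $\beta\Lambda<\kappa<1$. Lemma \ref{abstract} gives
\[
\|\mu_u\|\le Cu^{-\kappa/2}(\|\xi\|_2+\|F\|)\qquad\text{for a.e. }u\le T .
\]
Since $K$ is nonincreasing, $uK(u)^2\le2\ell(u/2)\le C(1+|\log u|)$ on $(0,T]$. So $K(u)u^{-\kappa/2}$ is integrable there, and Lemma \ref{reduce}(ii) applies.

Step 2: We prove (i). Let $y=y'$ on $(S,T)$ and let $R<S$. On $(R,S)$, the difference $\Theta y-\Theta y'$ agrees with the solution from Step 1 for $\xi=0$ and $F=(f_0(\cdot,y)-f_0(\cdot,y'))\one_{(R,S)}$. For these data $\mu(t,s)=0$ when $s>S$. Hence only $u<S-R$ contributes to the bound for $Y$ on $(R,S)$ in the proof of \eqref{Ybound}, and
\[
\|\Theta y-\Theta y'\|_{R,S}\le Ca\int_0^{S-R}K(u)u^{-\kappa/2}du\cdot\|y-y'\|_{R,S}.
\]
Lemma \ref{glue} applies to any sufficiently fine partition.

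Step 3: We prove (ii). By taking one coordinate we may assume $H=\R$. For $k\in L^2(0,T)$ and $\e\ge0$, put
\[
\cE(k)=\exp\Big(\int_0^Tk\,dw-\frac12\int_0^Tk^2ds\Big),\qquad k_t^\e(s)=bK(s-t)\one_{\{s>t+\e\}},
\]
and write $\langle k,k'\rangle=\int_0^Tkk'ds$. Girsanov's theorem gives $\lambda(t,t+\e)=\E_{t+\e}[\xi\,\cE(k_t^\e)]$ for $0<\e<T-t$. By Lemma \ref{reduce}(i), $J(\xi)=\E\int_0^TY(t)\,dt$ is therefore a positive linear functional on $L^2_{\cF_T}(\Omega)$. It is bounded: otherwise there are $\xi_n\ge0$ with $\|\xi_n\|_2\le2^{-n}$ and $J(\xi_n)\ge n$, and $J(\sum_n\xi_n)$ cannot be finite.

Fix $\e>0$ and take $\xi=\xi_\e=\int_0^T\cE(k_{t'}^\e)\,dt'$. Then
\[
\lambda(t,r)=\int_0^T\E_r[\cE(k_{t'}^\e)]\exp\Big(\int_r^Tk_t^0k_{t'}^\e\,ds\Big)dt' .
\]
The $k_{t'}^\e$ are bounded uniformly in $t'$ and $k_t^0$ is integrable, so this converges in $L^2(\Omega)$ as $r\downarrow t$. Consequently
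\[
\|J\|\,\|\xi_\e\|_2\ge J(\xi_\e)=\iint e^{\langle k_t^0,k_{t'}^\e\rangle}dt\,dt'\ge\iint e^{\langle k_t^\e,k_{t'}^\e\rangle}dt\,dt'=\|\xi_\e\|_2^2 .
\]
By monotone convergence, $\iint e^{\langle k_t^0,k_{t'}^0\rangle}dt\,dt'\le\|J\|^2$. For $t,u\in(0,T/2)$, monotonicity of $K$ gives
\[
\langle k_t^0,k_{t+u}^0\rangle\ge b^2\int_u^{T/2}K(x)^2dx\ge b^2\ell(u)-C .
\]
Hence $e^{b^2\ell}$ is integrable on $(0,T)$. Since $\ell$ is nonincreasing, $ue^{b^2\ell(u)}$ is bounded there, and so $b^2\Lambda\le1$.
\end{proof}

\begin{example}
For $K(u)=u^{-1/2}$ we have $e^{\ell(u)}=1+T/u$, so all affine equations are solvable exactly when $b<1$. The kernel $K(u)=(u\log(e+1/u))^{-1/2}$ is not square integrable near $0$, but $\Lambda=0$ and every $b$ is allowed. For $K(u)=u^{\alpha-1}$ with $0<\alpha<\frac12$ we have $\Lambda=\infty$, and for every $b>0$ some equation has no solution.
\end{example}

\begin{remark}\label{free}
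The variable $\xi_\e$ is the regularized chaos of Example \ref{DMex}, and the formula for its second moment is classical. Step 3 also shows why the free term matters. Suppose that the equation in (ii) is solvable with $\xi$ replaced by any square integrable $\psi(t)$. Then $J$ is a bounded functional of $\psi$. The choice $\psi(t)=\cE(k_t^\e)$ gives $\int_0^Te^{\langle k_t^\e,k_t^\e\rangle}dt\le\|J\|^2$ for all $\e>0$, which forces $K\in L^2(0,T)$.
\end{remark}

\section{Nonlinear BSVIEs of order one half}

From now on $K(u)=u^{-1/2}$. We state the main result, and prove its two parts in Sections 4.1 and 4.2.

\begin{theorem}\label{nonlinear}
Let $K(u)=u^{-1/2}$.

{\rm(i)} Let {\rm(H2.2)} hold with $f$ independent of $y$ and $b<b_*$. Then \eqref{main} has a unique adapted solution, and
\[
\|Y\|^2+\E\iint_{\Delta^*}|Z(t,s)|^2ds\,dt\le C\big(\|\xi\|_2^2+\|f(\cdot,0)\|^2\big),
\]
where $C$ depends only on $b$ and $T$.

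{\rm(ii)} Let $\dim H=\infty$. There is a pair $(\xi,f)$ satisfying {\rm(H2.2)} with $b=b_*$, with $f$ independent of $y$ and $f(\cdot,0)=0$, for which \eqref{main} has no adapted solution.
\end{theorem}

The series of Section 3 is no longer available. Instead we estimate the derivative in $u$, because a $b$-Lipschitz map multiplies the speed of a curve by at most $b$. Differentiating $\cS$ leads to the operator
\[
(Ap)(u)=\int_0^\infty\Big[K(u+v)\,p(u+v,v)+|K'(u+v)|\int_{u+v}^\infty p(x,v)\,dx\Big]dv,
\]
acting on functions $p(x,v)$ on $(0,\infty)^2$. For $p\ge0$, Tonelli's theorem gives
\begin{equation}\label{intA}
\int_u^\infty(Ap)(u')\,du'=\int_0^\infty K(u+v)\int_{u+v}^\infty p(x,v)\,dx\,dv .
\end{equation}
The same holds for Hilbert space valued $p$ if the two sides are finite for $\|p\|$.

For $\kappa\in[\frac12,1]$ and $\theta\in(0,1)$, define
\[
q_\kappa(\theta)=\frac\kappa2\int_0^{1-\theta}\frac{\sigma^{\kappa/2-1}}{\sqrt{\sigma+\theta}}\,d\sigma,\qquad c_\kappa=\int_0^1q_\kappa(\theta)^2d\theta .
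\]
The following inequality is the source of the constant $b_*$. Its proof is the classical dilation argument for homogeneous kernels, see \cite[Chapter IX]{HLP}.

\begin{lemma}\label{hardy}
For measurable $p\ge0$,
\[
\int_0^\infty u^{\kappa+1}(Ap)(u)^2du\le c_\kappa\int_0^\infty\!\!\int_0^\infty x^{\kappa+1}p(x,v)^2dv\,dx .
\]
Moreover $q_1(\theta)=\operatorname{arcosh}(\theta^{-1/2})$ and $\lim_{\kappa\uparrow1}c_\kappa=c_1=\log4$.
\end{lemma}

\begin{proof}
For $\eta\ge0$ we have $\int\eta\,Ap\,du=\iint_{v<x}p\,A^*\eta\,dv\,dx$, where
\[
(A^*\eta)(x,\theta x)=x^{-1/2}\Big[\eta((1-\theta)x)+\frac12\int_0^{1-\theta}(\sigma+\theta)^{-3/2}\eta(\sigma x)\,d\sigma\Big].
\]
Let $|\cdot|_*$ be the norm of $L^2(x^{-\kappa-1}dx)$. Then $|\eta(\sigma\,\cdot)|_*=\sigma^{\kappa/2}|\eta|_*$. By Minkowski's inequality and an integration by parts, the norm of the bracket, as a function of $x$, is at most
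\[
\Big[(1-\theta)^{\kappa/2}+\frac12\int_0^{1-\theta}(\sigma+\theta)^{-3/2}\sigma^{\kappa/2}d\sigma\Big]|\eta|_*=q_\kappa(\theta)|\eta|_* .
\]
Since $dv=x\,d\theta$, we get $\iint_{v<x}x^{-\kappa-1}(A^*\eta)^2dv\,dx\le c_\kappa|\eta|_*^2$. The inequality follows by duality.

Direct integration gives the formula for $q_1$. The set $\{q_1>\tau\}$ has measure $\cosh^{-2}\tau$, so
\[
c_1=\int_0^\infty\frac{2\tau}{\cosh^2\tau}\,d\tau=2\log2 .
\]
Finally $q_\kappa(\theta)\le\frac12\int_0^\infty\sigma^{-3/4}(\sigma+\theta)^{-1/2}d\sigma=C\theta^{-1/4}$, and dominated convergence gives $c_\kappa\to c_1$.
\end{proof}

\subsection{Solvability below the critical constant}

As in Kato's treatment of quasilinear equations \cite{Kato}, we use a strong norm for boundedness and a weaker one for contraction.

\begin{proof}[Proof of Theorem \ref{nonlinear}(i)]
Fix $\kappa\in[\frac12,1)$ with $b^2c_\kappa<1$. For a Hilbert space $E$, let $\cX(E)$ be the Hilbert space of locally absolutely continuous $\phi:(0,\infty)\to E$ that tend to $0$ at infinity and satisfy
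\[
[\phi]^2=\int_0^\infty u^{\kappa+1}\|\phi'(u)\|^2du<\infty .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{point}
\|\phi(u)\|\le\int_u^\infty\|\phi'(x)\|\,dx\le\kappa^{-1/2}u^{-\kappa/2}[\phi].
\end{equation}

Step 1: We estimate $\cS$. Let $\phi\in\cX(\bH)$ and $p(x,v)=-\cD_v\phi'(x)$. Then $\cD_v\phi(x_0)=\int_{x_0}^\infty p(x,v)\,dx$ for almost all $(x_0,v)$, and \eqref{D} gives $\iint x^{\kappa+1}\|p\|^2\le[\phi]^2$. By Lemma \ref{hardy}, $A\|p\|$ belongs to $L^2(u^{\kappa+1}du)$, so it is integrable on each $(u,\infty)$. Thus \eqref{intA} yields $\cS\phi(u)=\int_u^\infty Ap$. As $\|Ap\|\le A\|p\|$, we obtain
\begin{equation}\label{Sbound}
[\cS\phi]\le\sqrt{c_\kappa}\,[\phi].
\end{equation}
If instead $\Phi\in\bH$ is constant in $u$, then $\cS\Phi$ tends to $0$ at infinity, and by \eqref{D},
\[
\|(\cS\Phi)'(u)\|^2\le\|\Phi\|^2\int_u^{u+T}K'(x)^2dx\le\|\Phi\|^2\min(u^{-2},Tu^{-3}).
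\]
Since $0<\kappa<1$, this gives $[\cS\Phi]\le C_0\|\Phi\|$ with $C_0=C_0(\kappa,T)$.

Step 2: We find an invariant ball. For $\phi\in\cX(\bG)$ put $\Gamma\phi=\cS(N\circ(\zeta+\phi))$. The curve $u\mapsto N(\zeta+\phi(u))-N\zeta$ is locally absolutely continuous in a Hilbert space and tends to $0$ at infinity. Its derivative has norm at most $b\|\phi'(u)\|$ almost everywhere. By Step 1,
\[
[\Gamma\phi]\le C_0\|N\zeta\|+b\sqrt{c_\kappa}\,[\phi].
\]
Therefore $\Gamma$ maps into itself the ball
\[
\mathcal B=\Big\{\phi\in\cX(\bG):[\phi]\le\frac{C_0\|N\zeta\|}{1-b\sqrt{c_\kappa}}\Big\}.
\]

Step 3: We find a fixed point. Since $b<1$, there is $\e>0$ with $b^2e^{\e T}<1$. Let $\varpi(u)=ue^{-\e u}$. By \eqref{point}, $\cX(\bG)$ embeds continuously in $L^2(\varpi\,du;\bG)$. The ball $\mathcal B$ is weakly compact, so it is closed in that space. We have
\[
\varpi(u)\int_u^{u+T}\frac{K(x)^2}{\varpi(x)}\,dx\le e^{\e T}u\int_u^\infty\frac{dx}{x^2}=e^{\e T}.
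\]
By \eqref{CS}, the norm of $\cS$ between the $L^2(\varpi\,du)$ spaces is at most $e^{\e T/2}$. So $\Gamma$ is a contraction of $\mathcal B$ in this weaker norm, and has a fixed point $\phi\in\mathcal B$.

Now $\zeta+\phi$ solves \eqref{zeq}. By Lemma \ref{abstract} and \eqref{point},
\[
\|\mu_u\|\le Cu^{-\kappa/2}(\|\xi\|_2+\|f(\cdot,0)\|)\qquad\text{for a.e. }u\le T .
\]
Since $\kappa<1$, Lemma \ref{reduce} completes the proof.
\end{proof}

\subsection{Non-existence at the critical constant}

We construct equations for which the estimates above are nearly equalities at $\kappa=1$. The map $N$ will bend a straight line into an extremal curve for \eqref{Sbound}, and $\cS$ will straighten it again. High dimension serves to turn a Lipschitz bound in mean square into a pathwise one.

\begin{proof}[Proof of Theorem \ref{nonlinear}(ii)]
Step 1: The extremal function. Put
\[
p_*(x,v)=b_*^2\,x^{-2}q_1(v/x)\one_{\{v<x\}} .
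\]
We claim that
\begin{equation}\label{pstar}
\|p_*(x,\cdot)\|_{L^2(0,\infty)}=b_*x^{-3/2},\qquad (Ap_*)(u)=u^{-3/2},\qquad A(x^{3/4}p_*)(u)\le Cu^{-3/4}.
\end{equation}
The first identity follows from $b_*^2c_1=1$. For the second, substitute $v=\theta x$ and then $\sigma=u/x$ in \eqref{intA}:
\[
\int_u^\infty Ap_*=b_*^2\int_0^1q_1(\theta)\int_{u/(1-\theta)}^\infty\frac{dx}{x\sqrt{u+\theta x}}\,d\theta
=\frac{2b_*^2}{\sqrt u}\int_0^1q_1(\theta)^2d\theta=\frac2{\sqrt u}.
\]
As $Ap_*$ is homogeneous, the identity holds for every $u$. Finally $q_1(\theta)\le C\theta^{-1/8}$, so $x^{3/4}p_*\le Cx^{-9/8}v^{-1/8}$. Hence
\[
A(x^{3/4}p_*)(u)\le C\int_0^\infty(u+v)^{-13/8}v^{-1/8}dv=Cu^{-3/4}.
\]

Step 2: Adjustment to the finite horizon. For $r\in[0,T)$ and a constant $M_0>0$, define
\[
p_r(x,v)=(T-r-v-x)_+\,p_*(x,v),\qquad
m(u,r)=M_0\int_0^{T-r}|K'(u+v)|\,v^{-1/4}dv+(Ap_r)(u).
\]
Then $0<m(u,r)\le Cu^{-3/2}$. For $v<x$,
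\[
(T-r-v-x)_+\ge T-r-\min(2x,T)\ge T-r-T^{1/4}(2x)^{3/4}.
\]
So \eqref{pstar} gives $(Ap_r)(u)\ge(T-r)u^{-3/2}-C_1u^{-3/4}$ with $C_1=C_1(T)>0$. If $u<T-r$, the part $v<u$ of the first term of $m$ is at least $M_0u^{-3/4}/6$. We take $M_0=6C_1$ and obtain
\begin{equation}\label{mlower}
m(u,r)\ge(T-r)u^{-3/2},\qquad 0<u<T-r .
\end{equation}
Choose $M>0$ with $M_0\|v^{-1/4}\|_{L^2(0,T)}\le b_*M$, and put
\[
\rho(u,r)=M+\int_u^\infty m(x,r)\,dx .
\]
For each $r$, the function $\rho(\cdot,r)$ is a locally absolutely continuous decreasing bijection of $(0,\infty)$ onto $(M,\infty)$. For each $\delta>0$, $\rho$ is bounded on $\{u\ge\delta\}$. By \eqref{mlower}, $\rho(u,r)\ge(T-r)u^{-1/2}$ when $u<(T-r)/4$. Therefore
\begin{equation}\label{infinite}
\iint_{\Delta^*}\rho(s-t,s)^2ds\,dt=\infty .
\end{equation}

Step 3: Parametrization by arc length. For $\sigma\ge0$, $s\in[0,T)$ and $v\in(0,T)$, define the Borel function
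\[
k(\sigma,s,v)=
\begin{cases}
M_0M^{-1}v^{-1/4},&\sigma\le M,\\[1mm]
(T-s-u)_+\,p_*(u,v)/m(u,s),&\sigma=\rho(u,s).
\end{cases}
\]
The choice of $M$, together with \eqref{pstar} and \eqref{mlower}, gives
\begin{equation}\label{kbound}
\|k(\sigma,s,\cdot)\|_{L^2(0,T)}\le b_* .
\end{equation}
The substitution $\sigma=\rho(x,s)$ gives
\[
\int_0^{\rho(u,s)}k(\sigma,s,v)\,d\sigma=M_0v^{-1/4}+\int_u^\infty(T-s-x)_+\,p_*(x,v)\,dx .
\]
Replace $(u,s)$ by $(u+v,r+v)$, multiply by $K(u+v)$, and integrate over $v\in(0,T-r)$. By \eqref{intA}, the right side becomes $\rho(u,r)-M$. With $u=r-t$, this reads
\begin{equation}\label{profile}
\rho(r-t,r)=M+\int_r^TK(s-t)\int_0^{\rho(s-t,s)}k(\sigma,s,s-r)\,d\sigma\,ds .
\end{equation}

Step 4: Approximate realization in $\R^n$. Divide $[0,T)$ into $n$ equal intervals $I_1,\dots,I_n$, and let $e^n(r)$ be the $j$th basis vector of $\R^n$ for $r\in I_j$. Define
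\begin{gather*}
\xi^n=M\int_0^Te^n(r)\,dw(r),\qquad U^n(\sigma,s)=\int_0^sk(\sigma,s,s-r)\,e^n(r)\,dw(r),\\
f^n(s,z)=\int_0^{|z|}\Pi_{b_*}(U^n(\sigma,s))\,d\sigma ,
\end{gather*}
using a version of $U^n$ that is jointly Borel in $\sigma$ and progressive in $(s,\omega)$. Then $\|\xi^n\|_2^2=M^2T$, $f^n(s,0)=0$, and $f^n(s,\cdot)$ is $b_*$-Lipschitz. Let $\mu^n$ be the integrand in \eqref{bsde} for these data. We compare it with $\bar Z^n$, where
\[
\bar Z^n(t,s)=\rho(s-t,s)\,e^n(s)\otimes\bv,\qquad \bar F^n(t,s)=\int_0^{\rho(s-t,s)}U^n(\sigma,s)\,d\sigma .
\]
By \eqref{integrand} and \eqref{profile}, $\bar Z^n(t,\cdot)$ is exactly the integrand of the BSDE with terminal value $\xi^n$ and driver $K(s-t)\bar F^n(t,s)$. Since $|\bar Z^n(t,s)|=\rho(s-t,s)$,
\begin{equation}\label{error}
|\bar F^n(t,s)-f^n(s,\bar Z^n(t,s))|\le\int_0^{\rho(s-t,s)}(|U^n(\sigma,s)|-b_*)_+\,d\sigma .
\end{equation}

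Fix $(\sigma,s)$. The coordinates of $U^n(\sigma,s)$ are independent centred Gaussian variables with variances $\gamma_j=\int_{I_j\cap(0,s)}k(\sigma,s,s-r)^2dr$. By \eqref{kbound}, $\sum_j\gamma_j\le b_*^2$ and $\max_j\gamma_j\to0$ as $n\to\infty$. Hence
\[
\E(|U^n|-b_*)_+^2\le\E\big||U^n|^2-\E|U^n|^2\big|\le\Big(2\sum_j\gamma_j^2\Big)^{1/2}\longrightarrow0,
\]
and the left side is at most $b_*^2$.

Let $\Delta_\delta=\Delta^*\cap\{s-t>\delta\}$. By dominated convergence, the error \eqref{error} tends to zero in $L^2(\Delta_\delta\times\Omega)$. On $[t+\delta,T]$ the kernel is at most $\delta^{-1/2}$, so the standard stability estimate for BSDEs holds there with a constant independent of $t$ and of the dimension. It gives $\E\iint_{\Delta_\delta}|\mu^n-\bar Z^n|^2\to0$. As $\delta>0$ is arbitrary, \eqref{infinite} implies
\[
\lim_{n\to\infty}\E\iint_{\Delta^*}|\mu^n|^2=\infty .
\]

Step 5: A direct sum. For $j\ge1$ choose $n_j$ with $\E\iint_{\Delta^*}|\mu^{n_j}|^2\ge4^j$, and identify $H$ with $\bigoplus_j\R^{n_j}$. An element of $\HS$ is then a sequence $z=(z_j)$ with $|z|^2=\sum_j|z_j|^2$. Put
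\[
\xi=(2^{-j}\xi^{n_j})_j,\qquad f(s,z)=\big(2^{-j}f^{n_j}(s,2^jz_j)\big)_j .
\]
These data satisfy (H2.2) with $b=b_*$, and $f(\cdot,0)=0$. Equation \eqref{bsde} decouples, so $\mu=(2^{-j}\mu^{n_j})_j$ and $\E\iint_{\Delta^*}|\mu|^2=\infty$. By Lemma \ref{reduce}(i), there is no adapted solution.
\end{proof}

\section{Nonlinear generators depending on $Y$}

Theorem \ref{nonlinear}(i) bounds the size of a solution, but gives no Lipschitz bound for the difference of two solutions. Such a bound is needed in Lemma \ref{glue}. Here scalar equations and systems behave differently.

We shall use the elementary formula
\begin{equation}\label{log}
\int_{r'}^s\frac{d\sigma}{\sqrt{(\sigma-r)(\sigma-r')}}=2\log\frac{\sqrt{s-r}+\sqrt{s-r'}}{\sqrt{r'-r}}\le\log\frac{4(s-r)}{r'-r},\qquad r<r'<s .
\end{equation}

\subsection{Solvability of scalar equations}

\begin{theorem}\label{scalar}
Let $K(u)=u^{-1/2}$ and $H=\R$. If {\rm(H2.2)} holds with $b<b_*$, then \eqref{main} has a unique adapted solution.
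\end{theorem}

\begin{proof}
The map $\Theta$ is defined by Theorem \ref{nonlinear}(i). Let $y=y'$ on $(S,T)$, let $R<S$, and put $d=S-R$ and $F=a|y-y'|$. Let $(\bar\lambda,\bar\mu)$ be the difference of the solutions of \eqref{bsde} for the two frozen generators. It vanishes after time $S$.

Step 1: Linearization. Identify $\HS$ with $V$. The difference of the drivers is $\langle\vartheta(t,s),\bar\mu(t,s)\rangle$ plus a term of modulus at most $K(s-t)F(s)$, where $\vartheta(t,\cdot)$ is progressive and $|\vartheta(t,s)|\le bK(s-t)$. Fix $\e>0$. For $r\in(R,S)$, let $\cE_r(s)$ be the stochastic exponential of $\int_r^s\langle\vartheta(r-\e,\sigma),dW(\sigma)\rangle$. Its integrand is bounded both by $b\e^{-1/2}$ and by $b(\sigma-r)^{-1/2}$. The formula for scalar linear BSDEs gives
\begin{equation}\label{lin}
|\bar\lambda(r-\e,r)|\le\E_r\int_r^S(s-r)^{-1/2}\cE_r(s)F(s)\,ds .
\end{equation}

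Step 2: A dual estimate. For a bounded progressive process $\phi\ge0$, put
\[
X(s)=\int_R^s(s-r)^{-3/4}\phi(r)\,\cE_r(s)\,dr,\qquad s\in(R,S).
\]
This process is square integrable because $\e>0$. The product of two stochastic exponentials is the stochastic exponential of the sum, times the exponential of the covariation. Since $b^2<1/\log4<\frac34$, \eqref{log} gives
\[
\E_{r'}[\cE_r(s)\cE_{r'}(s)]\le\Big(\frac{4(s-r)}{r'-r}\Big)^{3/4}\cE_r(r'),\qquad r<r'<s .
\]
Write $X(s)^2$ as twice an integral over $r<r'$, and condition on $\cF_{r'}$. The powers of $s-r$ cancel, and the integral in $r$ reproduces $X(r')$. As $2\cdot4^{3/4}<6$,
\[
\E X(s)^2\le6\int_R^s(s-r')^{-3/4}\,\E[\phi(r')X(r')]\,dr' .
\]
Integrating in $s$ and using the Cauchy--Schwarz inequality, we find $\|X\|_{R,S}\le24d^{1/4}\|\phi\|_{R,S}$.

Step 3: Conclusion. By \eqref{lin} and the bound $(s-r)^{-1/2}\le d^{1/4}(s-r)^{-3/4}$,
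\[
\E\int_R^S\phi(r)|\bar\lambda(r-\e,r)|\,dr\le d^{1/4}\,\E\int_R^SXF\,ds\le24\sqrt d\,\|\phi\|_{R,S}\|F\|_{R,S}.
\]
Hence $\E\int_R^{S-\e}|\bar\lambda(t,t+\e)|^2dt\le24^2d\,\|F\|_{R,S}^2$. Let $\e\downarrow0$. Fatou's lemma and Lemma \ref{reduce}(i) give
\[
\|\Theta y-\Theta y'\|_{R,S}\le24a\sqrt d\,\|y-y'\|_{R,S},
\]
and Lemma \ref{glue} applies.
\end{proof}

\begin{remark}
Theorems \ref{affine}(i) and \ref{scalar} remain true, for adapted M-solutions, if we add $\varphi(t)+\int_t^Th(t,s,Z(s,t))\,ds$ to the right side of \eqref{main}. Here $\varphi\in\bH$, and $h$ is measurable, progressive in its \emph{first} time variable, and satisfies $h(t,s,0)=0$. Its Lipschitz coefficient $L(t,s)$ must belong to the class $\mathscr L^2(\Delta^*)$ of \cite{WZ}. This means that
\[
L_{R,S}^2=\operatorname*{ess\,sup}_{R<t<S}\int_t^SL(t,s)^2ds
\]
is finite for $(R,S)=(0,T)$, and can be made arbitrarily small on all intervals of a finite partition. Indeed, the added terms are $\cF_t$-measurable, so they do not alter $Z$ on $\Delta^*$ in the frozen equation. They add $\varphi(t)+\int_t^Th(t,s,\widehat y(s,t))\,ds$ to $\Theta y(t)$. By It\^o's isometry, this increases the local Lipschitz constant in Lemma \ref{glue} by at most $L_{R,S}$.
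\end{remark}

\subsection{Non-uniqueness for systems}

\begin{theorem}\label{nonunique}
Let $K(u)=u^{-1/2}$ and $\dim H\ge3$. For any $a,b>0$ there is a generator satisfying {\rm(H2.2)} for which \eqref{main} with $\xi=0$ has two distinct adapted solutions.
\end{theorem}

\begin{proof}
Brownian scaling to the interval $[0,1]$ preserves $b$ and replaces $a$ by $a\sqrt T$, so we may take $T=1$. It suffices to treat $H=\R\times\mathbb C$. Write $y=(y_1,y_2)$ and $z\bv=(z_1,z_2)$, and put $\beta=\min(b/2,1)$. All stochastic integrals below are with respect to $w$.

Step 1: The first component records $t$. Take $f_1(s,y,z)=w(s)$. The first equation is solved by
\[
Y_1(t)=2\sqrt{1-t}\,w(t),\qquad Z_1(t,s)=\int_s^1K(r-t)\,dr .
\]
We have $\partial_tZ_1(t,s)\ge(1-s)/2$. For $s<1$, let $\tau(s,\cdot):\R\to[0,s]$ be the inverse of $Z_1(\cdot,s)$, extended by constants. Its Lipschitz constant is at most $2/(1-s)$.

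Step 2: The second component. For $j\ge0$, let $t_j=1-2^{-j}$ and $J_j=[t_j,t_{j+1})$. Fix an integer $Q\ge2/\beta^2$, and then an integer $n_0\ge2$ with $a(n_0/2)^{\beta^2/2}\ge4^{Q+4}$. Put
\[
n_j=2^{Qj}n_0,\qquad \e_j=\frac{\beta\,2^{-2j-6}}{n_j}.
\]
Since $\e_{j-2}=4^{Q+2}\e_j$, these choices give
\begin{equation}\label{gain}
a\,\e_j\,2^{-j-4}(n_j/2)^{\beta^2/2}\ge\e_{j-2},\qquad j\ge2 .
\end{equation}
Divide $J_j$ into $n_j$ cells of length $\delta_j=2^{-j-1}/n_j$. Let $\chi$ be the function which on each cell is the symmetric tent of height one. For $t\in J_j$ lying in the cell $[\underline t,\underline t+\delta_j)$, define
\[
\nu_t(r)=\beta K(r-\underline t)\one_{\{\underline t+\delta_j<r<t_{j+2}\}},\qquad
G(t,s)=\e_j\chi(t)\chi(s)\one_{J_{j+2}}(s)\exp\Big(-i\int_0^1\nu_t\,dw\Big).
\]
The process $G(t,\cdot)$ is adapted. Set
\[
f_2(s,y,z)=i\beta z_2+\Pi_{a|y_2|}\big(G(\tau(s,z_1),s)\big).
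\]

The exponential in $G$ is constant in $t$ on each cell, and $\chi$ vanishes at the endpoints of the cells. For $s\in J_{j+2}$, the Lipschitz constant of $G(\cdot,s)$ is therefore at most $2\e_j/\delta_j=2^{-j-4}\beta$, while that of $\tau(s,\cdot)$ is at most $2^{j+4}$. For $s<t_2$ we have $G(\cdot,s)=0$. The map $(\sigma,x)\mapsto\Pi_\sigma(x)$ is $1$-Lipschitz in each variable. So $f=(f_1,f_2)$ satisfies (H2.2). One solution has $(Y_2,Z_2)=(0,0)$.

Step 3: A second solution. We first solve the linear equation
\begin{equation}\label{second}
Y_2(t)=\int_t^1K(s-t)\big[i\beta Z_2(t,s)+G(t,s)\big]ds-\int_t^1Z_2(t,s)\,dw(s).
\end{equation}
For $t\in J_j$ and $r\in[t,1]$, put
\begin{gather*}
\gamma(t)=\e_j\chi(t)\int_{J_{j+2}}K(s-t)\chi(s)\,ds,\\
P(t,r)=\gamma(t)\exp\Big(-i\int_t^r\nu_t\,dw+\int_r^1\big[\beta K(s-t)\nu_t(s)-\tfrac12\nu_t(s)^2\big]ds\Big).
\end{gather*}
Let $Z_2(t,r)=-i\nu_t(r)P(t,r)$ and $Y_2(t)=P(t,t)$. It\^o's formula gives
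\[
d_rP=-i\beta K(r-t)Z_2\,dr+Z_2\,dw,
\]
and $P(t,1)=\int_t^1K(s-t)G(t,s)\,ds$. Thus \eqref{second} holds.

We have $2^{-j-4}\e_j\chi(t)\le\gamma(t)\le2\e_j$. Monotonicity of $K$ and \eqref{log} give
\[
\beta^2\log(n_j/2)\le\int_t^1\nu_t(s)^2ds\le\int_t^1\beta K(s-t)\nu_t(s)\,ds\le\beta^2\log(8n_j).
\]
The upper bounds yield $|P|\le16n_j\e_j\le4^{-j}$ and $\int_t^1|Z_2(t,s)|^2ds\le16^{-j}\log(8n_j)$. So $(Y_2,Z_2)$ is square integrable. The drift converges absolutely because each $Z_2(t,\cdot)$ is bounded.

The lower bounds yield
\[
Y_2(t)\ge2^{-j-4}\e_j(n_j/2)^{\beta^2/2}\chi(t),\qquad t\in J_j .
\]
In particular $Y_2\ne0$. By \eqref{gain}, for $s\in J_j$ with $j\ge2$ and for all $t$,
\[
a|Y_2(s)|\ge\e_{j-2}\chi(s)\ge|G(t,s)| .
\]
The projection in $f_2$ is therefore inactive. Since $\tau(s,Z_1(t,s))=t$, equation \eqref{second} is the second component of \eqref{main}, and we have a second solution.
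\end{proof}

\section{Concluding remark}

With a terminal value as the free term, the kernel acting on $Z(t,s)$ need not be square integrable. At order one half, the critical Lipschitz constant is $1$ for affine generators. It is $1/\sqrt{\log4}$ for generators independent of $y$ in infinite dimensions.

Three questions are not settled here. In a fixed finite dimension, our results only place the critical constant for generators independent of $y$ in the interval $[1/\sqrt{\log4},1]$. We do not know whether Theorem \ref{nonunique} holds in dimension two. Finally, the counterexamples in Theorems \ref{nonlinear}(ii) and \ref{nonunique} use random generators, and we do not know whether deterministic ones exist.

\end{document}
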